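# Summing the Neural Tangent Hierarchy (NTH) of Residual Networks: Convergence, Divergence and Indeterminacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural tangent hierarchy (NTH) rewrites gradient descent as an infinite chain of differential equations. It was proposed as a way to follow training beyond the kernel regime, but its truncations have been justified only at a fixed level and for large width. We ask whether the whole hierarchy can be summed. For residual networks of width $m$ with sigmoid or tanh activation, we prove that the kernels grow factorially and that the radius of convergence has order $\sqrt{m/\ln m}$. Below this scale the truncations converge geometrically at fixed width. Feature learning takes place at scale $\sqrt m$, and there they diverge, already for one training sample. An explicit damping of the kernels restores convergence at every finite width. At infinite width, with tanh and one sample, the radius is zero and the hierarchy is indeterminate: a continuum of initial laws, arbitrarily close to the Gaussian, share all limiting kernels and yet train differently.

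## 1 Introduction

A very wide neural network trained by Gradient Descent (**GD**) behaves like a linear model, governed by the Neural Tangent Kernel (**NTK**) [1]. In this limit the hidden representations do not move. To describe what the limit leaves out, Huang and Yau [2] introduced the Neural Tangent Hierarchy (**NTH**). The output is driven by the NTK $K^{(2)}$, the NTK by a kernel $K^{(3)}$, and so on. Freezing $K^{(p)}$ gives a closed system, whose error is bounded by a power of $1/m$ that improves with $p$.

Li, Luo and Yip [3] studied the hierarchy for the Residual Network (**ResNet**) of Du et al. [4]. They observed that their bound on $K^{(r)}$ deteriorates with $r$, at a rate they described as exponential, and they left the truncation of the ResNet hierarchy open. These two points lead to one question. *For a given network, does keeping more levels of the hierarchy recover its training?* Exponential growth would suggest that it does, even when the features change substantially.

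We answer this question as follows.

- **The kernels grow factorially.** We bound all orders simultaneously and show that the bound has the right scale. The radius of convergence, measured in accumulated residual, has order $\sqrt{m/\ln m}$ (Theorem 4.1).
- **Truncation works below this radius and fails above it.** Below it the error decays geometrically in $p$ at fixed width, for arbitrary inputs. For one sample, convergence is lost once the features have moved on the scale $1/\sqrt{\ln m}$, hence before any macroscopic feature learning (Theorem 4.2).
- **At finite width the hierarchy can be resummed.** Multiplying $K_0^{(k+2)}$ by $k^{-k/\sqrt{\ln p}}$ makes the truncations converge for every width, depth, data set and finite time (Theorem 4.3).
- **At infinite width the hierarchy does not determine training.** For tanh and one sample, the limiting kernels of even order $r$ grow like $(r!)^{3/2}$. The infinite hierarchy has a continuum of solutions with these initial data, and each is a limit of trained networks (Theorem 4.4).

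Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 explains the methods, and Section 6 lists open questions. Complete proofs are in the appendices.

## 2 Related Works

The closest result is the truncation theorem of Huang and Yau [2, Theorem 2.6] for fully-connected networks. There $p$ and the depth are fixed, the constants depend on both, and any $2p+1$ inputs must be quantitatively linearly independent. That theorem therefore does not address $p\to\infty$. The corrections in [5, 6] and the guarantees for Taylorized training [7] also concern a fixed order. Boix-Adserà and Littwin [8] give tight conditions for the validity of the linearized model.

We take the architecture and the question from [3], but use none of its estimates. The entrywise bounds there rest on the assertion that an $m\times m$ Gaussian matrix has polylogarithmic $2\to\infty$ norm. This norm is the largest row length, which is about $\sqrt m$. Proposition A.1 supplies entrywise bounds by another method. Also, the sigmoid is listed as an example in [3], but its derivatives are not bounded uniformly in their order. Theorem 4.1(b) shows that its kernels do not grow merely exponentially.

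Feature learning is usually studied in the mean-field or maximal-update scaling [9, 10, 11]. Bordelon and Pehlevan [12] expand this limit in a richness parameter and find numerically that the leading correction fails when the parameter is large. Yarotsky, Golikov and Gusev [13] propose methods for summing formal expansions of gradient flow in time. To our knowledge, neither the radius of convergence of the NTH nor the uniqueness of its infinite-width solution has been determined before.

Our tools are classical. The integrated hierarchy is a Chen–Fliess series [14], and the damping factors are Lindelöf's [15]. Leave-one-out comparison of gradient trajectories appears in [16]. For chaining, Gaussian concentration and Maurey's sampling argument, see [17]. Passing from a set of parameters to all parameters by a polynomial inequality, here that of Remez [18], is an idea of Hartogs and Lelong. Our indeterminacy proof is modeled on the theory of indeterminate moment problems [19].

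## 3 Preliminaries

### 3.1 Notations

There are $n$ samples, and the network has width $m$ and depth $L$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{2\to2}$ for the operator norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The transpose $\top$ never includes complex conjugation. Unless stated otherwise, the constants $c,C>0$ depend only on $\sigma$ and $c_{\rm res}$, and may change between lines. A vector field $V$ acts on functions by $V\phi=(\nabla\phi)^\top V$.

### 3.2 Problem Setup

The ResNet of [3, 4] is
$$
x^{[1]}=\sqrt{\frac{c_\sigma}{m}}\,\sigma(W^{[1]}x),\qquad
x^{[l]}=x^{[l-1]}+\frac{c_{\rm res}}{L\sqrt m}\,\sigma(W^{[l]}x^{[l-1]}),\qquad
f(x,\theta)=a^\top x^{[L]},
$$
where $2\le l\le L$, $0<c_{\rm res}<1$, and $c_\sigma^{-1}=\mathbb E\,\sigma(Z)^2$ for $Z\sim N(0,1)$. The entries of $\theta_0=(W_0^{[1]},\dots,W_0^{[L]},a_0)$ are independent standard Gaussians. We write $f_\alpha=f(x_\alpha,\theta)$ and train by
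$$
\partial_t\theta_t=-\nabla R_S(\theta_t),\qquad R_S(\theta)=\frac1{2n}\sum_{\alpha=1}^n(f_\alpha-y_\alpha)^2 .
$$
The natural clock of the hierarchy is the *accumulated residual*
$$
\Sigma(t)=\int_0^t\sqrt{2R_S(\theta_s)}\,ds .
$$
With probability tending to one, each $x^{[l]}$ moves by at most $C\Sigma(t)/\sqrt m$ while $\Sigma(t)\le c\sqrt m$ (see the remark after Lemma A.2). Feature learning thus requires $\Sigma$ of order $\sqrt m$. This is achieved by labels of size $\gamma\sqrt m$. After dividing the output by $\gamma\sqrt m$, this is the scaling of [12] with richness $\gamma$.

### 3.3 Neural Tangent Hierarchy

Put $K^{(1)}(\alpha)=f_\alpha$ and
$$
K^{(r+1)}(\alpha_1,\dots,\alpha_r,\beta)=\nabla K^{(r)}(\alpha_1,\dots,\alpha_r)^\top\nabla f_\beta .
$$
Along GD these kernels satisfy the NTH
$$
\partial_tK_t^{(r)}(\alpha_1,\dots,\alpha_r)=-\frac1n\sum_\beta K_t^{(r+1)}(\alpha_1,\dots,\alpha_r,\beta)\,(f_\beta(t)-y_\beta),\qquad r\ge1. \tag{3.1}
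$$
The *truncation at level $p$* has unknowns $\tilde f=\tilde K^{(1)},\tilde K^{(2)},\dots,\tilde K^{(p)}$. They solve (3.1) for $r<p$, with $\partial_t\tilde K^{(p)}=0$ and $\tilde K_0^{(r)}=K_0^{(r)}$. Its error is
$$
\mathrm{err}_p(T)=\sup_{t<T}\ n^{-1/2}\|\tilde f(t)-f(t)\|,
$$
which we set to $\infty$ if the truncated solution blows up before $T$.

For an input $x$, let $\mathcal R(x)$ be the radius of convergence of
$$
F(\zeta)=\sum_{k\ge0}K_0^{(k+1)}(x,\dots,x)\,\frac{\zeta^k}{k!}. \tag{3.2}
$$

## 4 Main Results

### 4.1 Activation function and input samples

The following two assumptions are in force throughout.

**Assumption 4.1.** The activation is $\sigma(z)=1/(1+e^{-z})$ or $\sigma(z)=\tanh z$.

**Assumption 4.2.** The inputs satisfy $\|x_\alpha\|=1$, and $1\le L\le m$.

The labels are arbitrary, and the inputs need not be separated. Theorems 4.1(a), 4.2(a) and 4.3 use only that $\sigma$ is real on $\mathbb R$ and is bounded and holomorphic on $|\operatorname{Im}z|<3/2$. We set
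$$
\Lambda=\sqrt{\ln m}+(\ln n)^{3/2},\qquad \rho=c_0\sqrt m/\Lambda,
$$
where $c_0>0$ is a constant fixed in Appendix A.

### 4.2 The hierarchy at finite width

**Theorem 4.1 (growth of the kernels).**

(a) For $m\ge C$, the following holds with probability at least $1-m^{-2}$. For all labels, all $r\ge2$ and all $t$ with $\Sigma(t)\le\rho$,
$$
\|K_t^{(r)}\|_\infty\le C\,(r-2)!\,\rho^{-(r-2)} .
$$

(b) Let $L\ge2$ and $\|x\|=1$. As $m\to\infty$, uniformly in $L$ and $\omega\ge1$,
$$
\mathbb P\Big(c_0\sqrt{m/\ln m}\le\mathcal R(x)\le\omega\sqrt{m/\ln m}\Big)\ge1-C\omega^{-1/2}-o(1).
$$

The diagonal entries in (3.2) belong to the hierarchy of every data set containing $x$. Thus the factorial and the scale $\rho$ in (a) are sharp whenever $\ln n\le(\ln m)^{1/3}$.

**Theorem 4.2 (convergence and divergence of the truncations).**

(a) Work on the event of Theorem 4.1(a). Let $T\le\infty$ and $\lambda\ge0$ satisfy $K_t^{(2)}\succeq\lambda I$ for $t<T$, and suppose that $T_*=\min(T,n/\lambda)$ is finite. If $q=\Sigma(T)/\rho\le1/4$, then
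$$
\mathrm{err}_p(T)\le C\,\Sigma(T)\,e^{CqT_*}(2q)^{p-1}\qquad\text{for all }p\ge C(1+T_*).
$$

(b) Let $n=1$ and $L\ge2$, and fix $T,\gamma\in(0,\infty)$. Let the label $y=y_m$ satisfy $|y|\le\gamma\sqrt m$ and $|y|/\sqrt{m/\ln m}\to\infty$. There is $c_{T,\gamma}>0$ such that, with probability tending to one,
$$
\limsup_{p\to\infty}\mathrm{err}_p(T)\ge c_{T,\gamma}\,|y| .
$$

**Remark.** One may always take $\lambda=0$ in (a). This covers $T\le\rho/(4\sqrt{2R_S(\theta_0)})$ with no spectral condition.

Part (a) applies with $T=\infty$ if $K_0^{(2)}\succeq2\lambda I$ and $(n/\lambda)^2\sqrt{R_S(\theta_0)}\le c\rho$. Indeed, while $K_t^{(2)}\succeq\lambda I$ we have $\Sigma(t)\le(n/\lambda)\sqrt{2R_S(\theta_0)}$. Hence $\|K^{(2)}_t-K^{(2)}_0\|_{2\to2}\le Cn\Sigma(t)/\rho<\lambda$, and the lower bound persists.

For one sample, $K_0^{(2)}\ge\|x^{[L]}\|^2\ge c$ with probability tending to one. The truncations therefore converge for all time when $|y|\le c\sqrt{m/\ln m}$, which matches (b).

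The *damped truncation* at level $p$ is the same system, started from $\tilde f(0)=f(0)$ and
$$
\tilde K_0^{(k+2)}=w_{p,k}K_0^{(k+2)},\qquad w_{p,0}=1,\qquad w_{p,k}=k^{-k/\sqrt{\ln p}}\quad(1\le k\le p-2).
$$

**Theorem 4.3 (resummation).** For every width, depth, data set, real initialization and $T<\infty$, the damped truncation satisfies $\mathrm{err}_p(T)\to0$ as $p\to\infty$.

### 4.3 The hierarchy at infinite width

Let $\sigma=\tanh$, $n=1$ and $y=\gamma\sqrt m$, with $\gamma>0$ fixed. Let $m\to\infty$, either with $L=1$ or with $\sqrt m\le L\le m$.

We allow the pairs $(a_k,(W^{[1]}x)_k)$ to be initialized independently from a law $\mu\le2\mu_0$, where $\mu_0$ is the standard Gaussian on $\mathbb R^2$. All remaining randomness is unchanged, so $\mu_0$ gives the usual initialization. By Lemma D.1, the following limits exist in probability and are deterministic:
$$
\kappa_r(\mu)=\lim m^{r/2-1}K_0^{(r)},\qquad \bar f_\mu(t)=\lim f(t)/\sqrt m .
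$$
The limiting hierarchy is
$$
\partial_t\bar K_t^{(r)}=(\gamma-\bar K_t^{(1)})\,\bar K_t^{(r+1)},\qquad \bar K_0^{(r)}=\kappa_r(\mu),\qquad r\ge1. \tag{4.1}
$$
It has a solution with $\bar K^{(1)}=\bar f_\mu$.

**Theorem 4.4 (divergence and indeterminacy).**

(a) For odd $r$, $\kappa_r(\mu_0)=0$. For all large even $r$,
$$
c^r(r!)^{3/2}\le(-1)^{r/2-1}\kappa_r(\mu_0)\le C^r(r!)^{3/2}.
$$
For every $T>0$, no subsequence of the truncations of (4.1) with $\mu=\mu_0$ converges to $\bar f_{\mu_0}$ uniformly on $[0,T]$.

(b) There is a function $h$ with $|h|\le1$ such that the probability measures $\mu_s=(1+sh)\mu_0$, $|s|\le1$, satisfy
$$
\kappa_r(\mu_s)=\kappa_r(\mu_0)\qquad\text{for all }r\ge1,
$$
while, for every $\gamma,T>0$, the trajectories $\bar f_{\mu_s}|_{[0,T]}$ are pairwise distinct.

Consequently, no closure or summation rule that receives only the limiting kernels can give the correct trajectory for all these laws. This holds however small the richness $\gamma$ is.

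## 5 Technique Overview

### 5.1 Complex controls

We replace the residuals in GD by arbitrary complex functions of time. The kernels are mixed derivatives of the resulting flows. Cauchy's estimate therefore bounds all of them at once, provided that no preactivation approaches a pole of $\sigma$.

This requires an entrywise bound that is uniform over controls. We delete one row or column of an initial weight matrix, compare the two flows, and apply chaining to the reachable set of the modified network.

### 5.2 A singularity created by one neuron

The fastest of $m$ neurons moves about $\sqrt{\ln m}$ times faster than a typical one. This suggests the radius $\sqrt{m/\ln m}$, but singularities of interacting neurons might cancel.

We make one neuron of the last layer faster than all others and steer its preactivation into a pole, so that the output becomes infinite. The Taylor coefficients are polynomials in the weight that was changed. The Remez inequality then transfers the conclusion to typical initializations.

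### 5.3 The limiting neuron

For tanh, the motion of a limiting neuron conserves $A^2=a^2-\sinh^2z$. Along an orbit with $A\ge2$, its tangent kernel has a positive Fourier transform, bounded below by a multiple of $e^{-2|\omega|/A}$. Positivity rules out cancellation and gives Theorem 4.4(a).

Such orbits have Gaussian weight about $e^{-A^2/2}$. Optimizing over $A$, frequency $\omega$ is present with weight at least about $e^{-C|\omega|^{2/3}}$. Polynomials are not dense for weights that decay so slowly, and this is the source of Theorem 4.4(b).

## 6 Discussion

At finite width the initial kernels determine training, but the plain truncation recovers it only on a scale smaller than that of feature learning. At infinite width the limiting kernels can lose this information altogether. Several questions remain.

- The kernel bounds and the convergence theorems hold for all data sets. The failure of the truncated dynamics and the indeterminacy are proved for one sample. We do not know whether the mixed kernels of several inputs can restore determinacy.
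- Theorem 4.2(b) excludes convergence of the full sequence. We exclude all subsequences only at infinite width.
- Our proofs use a bounded activation, so softplus is not covered. Theorem 4.4 also leaves out fixed depths $L\ge2$.
- Theorem 4.3 gives no rate. The number of levels needed at width $m$ is unknown.

## Appendix A. Estimates on the Kernels

### A.1 The controlled network

Put $x^{[0]}=x$, $\epsilon_1=\sqrt{c_\sigma}$, and $\epsilon_l=\epsilon=c_{\rm res}/L$ for $l\ge2$. Then $\sum_l\epsilon_l\le C$. Suppressing the sample index, we write the forward and backward passes as
$$
\begin{aligned}
z^l&=W^{[l]}x^{[l-1]}, & h^l&=\sqrt m\,x^{[l]}=\sum_{j\le l}\epsilon_j\sigma(z^j),\\
\delta^l&=\sigma'(z^l)\odot b^l, & b^l&=a+\frac{\epsilon}{\sqrt m}\sum_{j>l}(W^{[j]})^\top\delta^j .
\end{aligned}\tag{A.1}
$$
Let $g_\alpha=\sqrt m f_\alpha$ and $V_\alpha=\nabla g_\alpha$. The $a$-block of $V$ is $h^L$, and its $W^{[l]}$-block is $\epsilon_l\delta^l(x^{[l-1]})^\top$.

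A *control* is an integrable function $u(t)\in\mathbb C^n$, of *length* $\int\sum_\alpha|u_\alpha|\,dt$. It drives the equation $\dot\theta=\sum_\alpha u_\alpha V_\alpha(\theta)$ for complex $\theta$. GD up to time $t$ corresponds to a control of length at most $\Sigma(t)/\sqrt m$.

Let $\mathcal A(\ell)$ be the set of points reached from $\theta_0$ with length at most $\ell$. Let $\mathcal N(\eta)$ be the open $\eta$-neighborhood of $\mathcal A(\eta/\Lambda)$.

**Proposition A.1.** Condition on real $W_0^{[1]},a_0$ with $\|a_0\|\le2\sqrt m$ and $\|a_0\|_\infty\le3\sqrt{\ln m}$. There is a constant $\eta_0\in(0,1)$ such that, for large $m$, the following hold with probability at least $1-m^{-3}$.

1. Every control of length at most $\eta_0/\Lambda$ has a trajectory. On $\mathcal N(\eta_0)$, each entry of $a$ and of every $z^l_\alpha$ differs from its initial value by less than $1$. In particular, the network is holomorphic there.
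2. On $\mathcal N(\eta_0)$ we have $\|V_\alpha\|\le C\sqrt m$. The maps $z^l_\alpha,h^l_\alpha$ are $C$-Lipschitz, and $V_\alpha$ is $C\Lambda$-Lipschitz.
3. Controls of length at most $\eta_0/(2\Lambda)$ carry $\mathcal N(\eta_0/2)$ into $\mathcal N(\eta_0)$.

We first study a clipped network. Take levels $B_1\ge\dots\ge B_L\ge\Lambda$ and a length $\ell\le1/B_1$, to be chosen later. In (A.1), project the arguments of $\sigma$ and $\sigma'$ onto the strip $|\operatorname{Im}z|\le1$. In the formula for $\delta^l$, project each entry of $b^l$ onto the disc of radius $B_l$. Define $V$ by the same blocks as before. Until the levels are chosen, all quantities are clipped and all constants are independent of the levels.

Outside an event of probability $Le^{-m/2}$, we have $\|W_0^{[l]}\|_{2\to2}\le3\sqrt m$ for all $l\ge2$. A *deletion* $\theta_0'$ is obtained from $\theta_0$ by setting one row or one column of one such matrix to zero. Deletions obey the same norm bounds.

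**Lemma A.2.** Let $\|\Delta\|,\|\Delta'\|\le\sqrt m$. At $\theta_0+\Delta$,
$$
\|h^l\|_\infty\le C,\qquad \|\delta^l\|_\infty\le CB_l,\qquad \|\delta^l\|+\|V\|\le C\sqrt m .
$$
If primes denote values at $\theta_0+\Delta'$ and $D=\|\Delta-\Delta'\|$, then
$$
\|z^l-z'^l\|+\|h^l-h'^l\|\le CD,\qquad \|b^l-b'^l\|+\|\delta^l-\delta'^l\|\le CB_lD,\qquad\|V-V'\|\le CB_1D .
$$
If primes instead denote values at $\theta_0'+\Delta'$ for a deletion $\theta_0'$, the bounds on $h$, $\delta$ and $V$ hold with $1+D$ in place of $D$.

*Proof.* The clipped $\sigma$ and $\sigma'$ are bounded and Lipschitz, and $\|W^{[l]}\|_{2\to2}\le4\sqrt m$ for $l\ge2$. The first line follows from (A.1) and the discrete Gronwall inequality. For differences, with $h^0=0$,
$$
\begin{aligned}
\|z^l-z'^l\|&\le CD+4\|h^{l-1}-h'^{l-1}\|, & \|h^l-h'^l\|&\le C\sum_{j\le l}\epsilon_j\|z^j-z'^j\|,\\
\|\delta^l-\delta'^l\|&\le CB_l\|z^l-z'^l\|+C\|b^l-b'^l\|, & \|b^l-b'^l\|&\le CD+4\epsilon\sum_{j>l}\|\delta^j-\delta'^j\|.
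\end{aligned}
$$
Apply Gronwall upward to the first pair and downward to the second, using $B_j\le B_l$ for $j>l$. The bound on $V$ follows block by block.

For a deletion it suffices to take $\Delta=\Delta'$. Let $Z$ be the part removed from $W_0^{[l]}$.

- If $Z$ is a row, then $Zx^{[l-1]}$ has at most one nonzero entry, and $\|Z^\top\delta^l\|/\sqrt m\le CB_l$.
- If $Z$ is a column, then $\|Zx^{[l-1]}\|\le C$, and $Z^\top\delta^l$ has at most one nonzero entry.

Because of the clipping, an arbitrary change in one entry of $z^j$ or $b^j$ changes $\sigma(z^j)$ by at most $C$ and $\delta^j$ by at most $CB_j$. The same recursions now give the claim. ∎

For real parameters, the bounds on $\|V\|$ and $\|h^l-h'^l\|$ need no clipping. They give the bound on feature motion stated in Section 3.2.

Clipped trajectories of length at most $\ell$ move by at most $C\ell\sqrt m\le\sqrt m/2$ for large $m$. They therefore exist, and Lemma A.2 applies along them.

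### A.2 Size of the reachable set

**Lemma A.3.** Fix an initialization obeying the norm bounds. Let $\psi$ map the ball of radius $\sqrt m$ around it to $\mathbb C^m$, with Lipschitz constant $H/\sqrt m$. Suppose that $\|\psi\|\le M$ on $\mathcal A(\ell)$. If $G\sim N(0,I_m)$, then with probability at least $1-(mn)^{-10}$,
$$
\sup_{\mathcal A(\ell)}|G^\top\psi|\le C\Lambda(M+H\ell).
$$

*Proof.* After a change of time, a trajectory runs for time $2\ell$ with velocity in the convex hull of the $Q=4n+1$ fields $0,\pm V_\alpha,\pm iV_\alpha$.

Divide this interval into $N$ equal steps. In each step, average the convex weights and replace them by the empirical distribution of $N$ independent samples. Run Euler's method with these weights.

The discretization errors sum to at most $CB_1\sqrt m\,\ell^2/N\le C\sqrt m\,\ell/N$. The sampling errors, evaluated along the true trajectory, are independent and centered. Each has second moment at most $C(\ell/N)^2m/N$. By Doob's inequality, for some outcome all their partial sums have norm at most $C\sqrt m\,\ell/N$. By Gronwall, the Euler endpoint is then within $C\sqrt m\,\ell/N$ of the true one.

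Each step has at most $\min\{Q^N,(N+1)^Q\}$ possible empirical distributions. Dudley's inequality, applied to real and imaginary parts, bounds the expected supremum by
$$
CM+CH\ell\sum_{N=1,2,4,\dots}\frac{\sqrt{N\min\{N\ln Q,\ Q\ln(N+1)\}}}{N}\le CM+CH\ell(\ln Q)^{3/2}.
$$
Gaussian concentration adds $CM\sqrt{\ln(mn)}$. ∎

### A.3 Proof of Proposition A.1

Drive $\theta_0$ and a deletion by the same control of length at most $\ell$. By Lemma A.2 and Gronwall, their displacements satisfy
$$
\|\Delta-\Delta'\|\le CB_1\ell . \tag{A.2}
$$
The reachable set of the deletion is independent of the deleted Gaussian vector $G$. We can thus apply Lemma A.3 conditionally, and take a union bound over at most $2nmL$ choices of sample and deletion.

*Columns.* Let $G$ be column $k$ of $W_0^{[j]}$. This column moves by at most $C\ell$, so
$$
\frac{|((W^{[j]})^\top\delta^j)_k|}{\sqrt m}\le\frac{|G^\top\delta'^j|}{\sqrt m}+3\|\delta^j-\delta'^j\|+C\ell\le CB_j .
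$$
Here we used (A.2), Lemma A.2, and Lemma A.3 with $M=C$ and $H=CB_j$. Entries of $a$ also move by at most $C\ell$. Hence, for a constant $C_1\ge1$,
$$
\|b^l\|_\infty\le C_1\Lambda+C_1\epsilon\sum_{j>l}B_j\qquad\text{on }\mathcal A(\ell).
$$
Now choose $B_l=2C_1\Lambda(1+2C_1\epsilon)^{L-l}$. The right side then equals $B_l/2$, and $B_1\le C\Lambda$.

*Rows.* Every row of every $W^{[l]}$ moves by at most $CB_1\ell$. This settles the case $l=1$ of the bound below. For $l\ge2$, let $G$ be row $k$ of $W_0^{[l]}$. As a function of the displacement, $x^{[l-1]}$ is unaffected by deleting $G$. So (A.2) gives $\|x^{[l-1]}-x'^{[l-1]}\|\le CB_1\ell/\sqrt m$, and
$$
|z_k^l-z_k^l(\theta_0)|\le\big|G^\top\big(x'^{[l-1]}-x^{[l-1]}(\theta_0)\big)\big|+CB_1\ell\le C\Lambda\ell .
$$
The last step is Lemma A.3 with $M=C\ell$ and $H=C$.

Take $\ell=\eta_0/\Lambda$. By Lemma A.2, on $\mathcal N(\eta_0)$ the preactivations have moved by at most $C\eta_0$, and $\|b^l\|_\infty\le(\frac12+C\eta_0)B_l$. For small $\eta_0$ no clipping occurs, which proves parts 1 and 2. Part 3 follows because the Gronwall factor $e^{C\eta_0}$ is at most $2$. ∎

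### A.4 Proof of Theorem 4.1(a)

Let $\phi$ be holomorphic on $\mathcal N(\eta_0)$ with $|\phi|\le1$. Let $\Phi^\beta_s$ be the time-one map of $sV_\beta$. For $\theta\in\mathcal N(\eta_0/2)$, the function
$$
(s_1,\dots,s_k)\mapsto\phi\big(\Phi^{\beta_1}_{s_1}\circ\dots\circ\Phi^{\beta_k}_{s_k}\theta\big)
$$
is holomorphic and bounded by $1$ when all $|s_j|<\eta_0/(2k\Lambda)$. Cauchy's estimate for $\partial_{s_1}\cdots\partial_{s_k}$, together with $k^k\le e^kk!$, gives
$$
|V_{\beta_k}\cdots V_{\beta_1}\phi|\le k!\,(2e\Lambda/\eta_0)^k\qquad\text{on }\mathcal N(\eta_0/2). \tag{A.3}
$$
Cauchy's estimate also gives $\|\nabla\phi\|\le C$ there. Consequently,
$$
|\phi-\phi(\theta_0)|\le C\eta\qquad\text{on }\mathcal N(\eta),\quad\eta\le\eta_0/2. \tag{A.4}
$$

The entries $V_\alpha^\top V_{\alpha'}/m$ of $K^{(2)}$ are bounded by $C$. The entries of $K^{(k+2)}$ are $m^{-k/2}V_{\beta_k}\cdots V_{\beta_1}K^{(2)}$. With $c_0=\eta_0/(2e)$, (A.3) proves the theorem. ∎

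## Appendix B. Radius of Convergence

We prove Theorem 4.1(b). Take $n=1$, so that $\Lambda=\sqrt{\ln m}$. The lower bound follows from part (a).

Let $\Phi_\zeta$ be the flow of $V$. Then $r(\theta_0)=\mathcal R(x)/\sqrt m$ is the radius of convergence of
$$
g(\Phi_\zeta\theta_0)=\sum_j(V^jg)(\theta_0)\,\zeta^j/j! .
$$
We must show that $\mathbb P(r>\omega/\Lambda)\le C\omega^{-1/2}+o(1)$.

### B.1 A typical event

Let $e$ be the normalized component of $a_0$ orthogonal to $x^{[L-1]}(\theta_0)$. Define
$$
G=W_0^{[L]}e,\qquad \beta(\theta)=V\big(e^\top x^{[L-1]}\big),\qquad I=\{k:\ 1\le a_{0,k}\le2,\ |z^L_k(\theta_0)|\le1\}.
$$
Here $e$ is held fixed when differentiating. Let $\mathcal F$ be generated by $a_0$, $W_0^{[1]},\dots,W_0^{[L-1]}$ and $z^L(\theta_0)$. Then $e$ and $I$ are $\mathcal F$-measurable, and $G\sim N(0,I_m)$ is independent of $\mathcal F$.

**Lemma B.1.** With probability tending to one, the conclusions of Proposition A.1 hold and
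$$
\|x^{[L-1]}(\theta_0)\|\ge c,\qquad |I|\ge cm,\qquad\|G\|_\infty\le3\Lambda,\qquad\beta(\theta_0)\ge c .
$$
We call this event $\mathcal G$.

*Proof.* All quantities are evaluated at $\theta_0$. Since $|\sigma|\le1$ on $\mathbb R$, we have $\|x^{[l]}\|\ge\|x^{[1]}\|-c_{\rm res}$, and $\|x^{[1]}\|\to1$ in probability. The claims on $I$ and $G$ are standard Gaussian estimates.

Let $J=\partial h^{L-1}/\partial\theta$. It is independent of $a$ and $W^{[L]}$, and $\|J\|_{2\to2}\le C$ under the norm bounds. We have $\beta=e^\top JJ^\top b^{L-1}/\sqrt m$ and $\|e-a/\sqrt m\|\to0$ in probability.

Restricted to variations $\xi x^\top$ of $W^{[1]}$, the map $J$ equals
$$
\sqrt{c_\sigma}\,E^{L-1}\cdots E^{2}\operatorname{diag}\sigma'(z^1),\qquad E^l=I_m+\epsilon\operatorname{diag}\sigma'(z^l)\,W^{[l]}/\sqrt m .
$$
The product of the $E^l$ is empty if $L=2$. For $L\ge3$ its least singular value is at least $(1-3c_{\rm res}/L)^L\ge(1-c_{\rm res})^3$. Hence $\|J\|^2\ge cm$ with probability tending to one. Also $a^\top JJ^\top a=\|J\|^2+O_{\mathbb P}(\sqrt m)$.

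It remains to replace $a$ by $b^{L-1}$ in the last factor. For this we show that $v^\top(W^{[L]})^\top\delta^L=o_{\mathbb P}(m^{3/2})$, where $v=JJ^\top a$. Given $\mathcal F$, this variable is Gaussian with variance at most $Cm^2$ and mean
$$
\frac{v^\top x^{[L-1]}}{\|x^{[L-1]}\|^2}\sum_ka_kz_k^L\sigma'(z^L_k)=O_{\mathbb P}(m).\qquad∎
$$

### B.2 Steering one neuron into a pole

**Lemma B.2.** There is a constant $M\ge3$ with the following property for large $m$. Let $\theta_0\in\mathcal G$ and $k\in I$. Obtain $\theta_0^*$ by adding $se^\top$ to row $k$ of $W_0^{[L]}$, where $s=M\Lambda$. Then $r(\theta_0^*)\le1/\Lambda$.

*Proof.* Write $z=z_k^L$. Plain symbols are evaluated at $\theta_0+\Delta$ and starred symbols at $\theta_0^*+\Delta$. Then
$$
z^*=z+s\,e^\top x^{[L-1]},\qquad g^*=g+\epsilon a_k\big(\sigma(z^*)-\sigma(z)\big).
$$
On $\mathcal N(\eta_0)$, the quantities $a_k$, $\nabla z$ and $\nabla z^*$ are bounded. Since $z^*$ does not depend on $a_k$, differentiation gives
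$$
\|V^*-V\|\le C\big(1+\epsilon|\sigma(z^*)|+\epsilon|\sigma'(z^*)|\big), \tag{B.1}
$$
$$
V^*z^*=Vz+s\beta+\epsilon\sigma'(z^*)\nu+O(1),\qquad \nu=a_k(\nabla z^*)^\top\nabla z^* . \tag{B.2}
$$

The functions $\beta$ and $\nu$ are holomorphic and bounded on $\mathcal N(\eta_0)$. Both are at least $c$ at $\theta_0$, because $\nu(\theta_0)\ge\|x^{[L-1]}\|^2$. By (A.4), there is a constant $\eta\le\eta_0/2$, independent of $M$, such that their real parts are at least $c/2$ on $\mathcal N(\eta)$. Applying (A.3) to $z-z(\theta_0)$ gives $|Vz|\le C\Lambda$ there.

Let $\chi(t)$, $0\le t<t_*$, move at unit speed from $z(\theta_0)$ to $0$ along the real axis, and then up the imaginary axis to the first pole of $\sigma$. We have $t_*\le1+\pi$. For both activations,
$$
\sigma'(\chi)>0,\qquad|\sigma(\chi)|\le C(1+\sigma'(\chi)).
$$

Solve
$$
\dot\Delta=uV^*,\qquad u=\dot\chi/V^*z^*,\qquad\Delta(0)=0,
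$$
so that $z^*=\chi$ along the solution. While $\theta_0+\Delta\in\mathcal N(\eta)$, equation (B.2) gives, for large $M$,
$$
\operatorname{Re}V^*z^*\ge c\,(s+\epsilon\sigma'(\chi)).
$$
Thus $\int|u|\le C/s\le\eta/\Lambda$, after increasing $M$. By (B.1) and dominated convergence,
$$
\int|u|\,\|V^*-V\|\,dt\le C\int_0^{t_*}\frac{1+\sigma'(\chi)}{s+\sigma'(\chi)}\,dt=o(1),
$$
uniformly in $|z(\theta_0)|\le1$. By Gronwall, $\theta_0+\Delta$ stays within $o(1)$ of the trajectory of $V$ under the same control. It therefore stays away from the boundary of $\mathcal N(\eta)$, and the solution continues to $t_*$.

Along this solution, $g^*$ is the analytic continuation of $g(\Phi_\zeta\theta_0^*)$ along the curve $\zeta(t)=\int_0^tu$. This curve lies in $|\zeta|\le1/\Lambda$. As $t\to t_*$, the quantities $g$ and $\sigma(z)$ remain bounded, and $a_k$ stays away from zero because $\operatorname{Re}\nu\ge c/2$. Hence $|g^*|\to\infty$. This is impossible if $r(\theta_0^*)>1/\Lambda$. ∎

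### B.3 Return to the Gaussian initialization

Let $\mathcal B=\mathcal G\cap\{r>\omega/\Lambda\}$. Fix $\mathcal F$, an index $k\in I$, and all remaining randomness except $G_k$. Let $E\subset[0,\Lambda]$ be the set of values of $G_k$ for which $\mathcal B$ occurs. We claim that
$$
|E|\le C\Lambda\,\omega^{-1/2}. \tag{B.3}
$$

Varying $G_k$ does not change the forward pass at initialization. So each partial derivative of $g$ of order $i$ is a polynomial in $G_k$ of degree at most $i$. Consequently $P_j=V^jg/j!$ has degree at most $2j$.

Suppose that $|E|>0$. Lemma B.2, applied at any point of $E$, gives a value $G^*\in[0,(M+1)\Lambda]$ at which $r\le1/\Lambda$. On a subset of $E$ of measure at least $|E|/2$, the numbers $|P_j|(\omega/\Lambda)^j$ are bounded uniformly in $j$ and $G_k$.

The Remez inequality [18] states that a polynomial $P$ of degree at most $D$ satisfies
$$
\sup_{\mathcal J}|P|\le(4|\mathcal J|/|E'|)^D\sup_{E'}|P|
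$$
for every measurable subset $E'$ of an interval $\mathcal J$. Applying it to each $P_j$ yields
$$
\frac1\Lambda\ge r\big|_{G_k=G^*}\ge\frac\omega\Lambda\Big(\frac{|E|}{8(M+1)\Lambda}\Big)^2 .
$$
This proves (B.3).

Now condition on $\mathcal F$, with $|I|\ge cm$. Define a law $\mathbb Q$ by choosing $k\in I$ uniformly and resampling $G_k$ uniformly from $[0,\Lambda]$. By (B.3), $\mathbb Q(\mathcal B)\le C\omega^{-1/2}$. Moreover,
$$
\frac{d\mathbb Q}{d\mathbb P}=\frac1{|I|}\sum_{k\in I}\frac{\sqrt{2\pi}}{\Lambda}\,e^{G_k^2/2}\,\mathbf 1_{[0,\Lambda]}(G_k).
$$
This density has variance at most $Ce^{\Lambda^2/2}/|I|\le Cm^{-1/2}$. The two laws are therefore within $Cm^{-1/4}$ in total variation. Together with Lemma B.1, this proves Theorem 4.1(b). ∎

## Appendix C. Proof of Theorems 4.2 and 4.3

Let $\mathcal K[v]_t$ be the NTK matrix along $\dot\theta=\sum_\alpha v_\alpha\nabla f_\alpha$, started at $\theta_0$. Write $|v|_t=\int_0^t\sum_\alpha|v_\alpha|$. Iterating the chain rule shows that the $k$-th Taylor coefficient of $\zeta\mapsto\mathcal K[\zeta v]_t$ is
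$$
I_k[v]_t=\sum_{\beta_1,\dots,\beta_k}K_0^{(k+2)}(\cdot,\cdot,\beta_1,\dots,\beta_k)\int_{t>t_1>\dots>t_k>0}\prod_{j=1}^kv_{\beta_j}(t_j)\,dt_j .
$$
The true kernel is $\mathcal K[(y-f)/n]$. Integrating the truncated system from the top gives
$$
\tilde K^{(2)}=\mathcal K_p[(y-\tilde f)/n],\qquad\mathcal K_p=\sum_{k\le p-2}w_kI_k,
$$
where $w_k=1$ for the plain truncation and $w_k=w_{p,k}$ for the damped one.

**Lemma C.1.** Let $\lambda$ and $T_*$ be as in Theorem 4.2(a), and put $\Sigma=\Sigma(T)$. Suppose that for all real $v,v'$ with $|v|_t,|v'|_t\le2\Sigma$,
$$
\|\mathcal K_p[v]_t-\mathcal K[v]_t\|_\infty\le\eta,\qquad\|\mathcal K[v]_t-\mathcal K[v']_t\|_\infty\le H|v-v'|_t .
$$
If $2\eta T_*e^{2HT_*\Sigma}<1$, then $\mathrm{err}_p(T)\le2\eta\Sigma e^{2HT_*\Sigma}$.

*Proof.* The case $\Sigma=0$ is trivial. Set
$$
d=\frac{\|\tilde f-f\|}{\sqrt n},\qquad\tilde r=\frac{\|\tilde f-y\|}{\sqrt n},\qquad D(t)=\int_0^td,\qquad Q(t)=\int_0^t(\eta+HD)\,\tilde r .
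$$
While $D\le\Sigma$, we have $\int_0^t\tilde r\le2\Sigma$, and therefore $\|\tilde K^{(2)}-K^{(2)}\|_\infty\le\eta+HD$. The identity
$$
\partial_t(\tilde f-f)=-\tfrac1nK^{(2)}(\tilde f-f)-\tfrac1n(\tilde K^{(2)}-K^{(2)})(\tilde f-y)
$$
gives $d(t)\le\int_0^te^{-\lambda(t-s)/n}\,dQ(s)$. Hence $d\le Q$ and $D\le T_*Q$.

By Gronwall, $Q\le2\eta\Sigma e^{2HT_*\Sigma}$, so $D$ never reaches $\Sigma$. All truncated variables are finite sums of iterated integrals of a control of bounded length, so they do not blow up. ∎

*Proof of Theorem 4.2(a).* Let $|v|_t\le2q\rho\le\rho/2$. By Proposition A.1, $\mathcal K[\zeta v]_t$ is holomorphic for $|\zeta|\le2$. By Theorem 4.1(a), $\|I_k[v]_t\|_\infty\le C(2q)^k$. So we may take $\eta=C(2q)^{p-1}$.

By Proposition A.1 and Gronwall, the trajectories of $v$ and $v'$ are within $C|v-v'|_t$ of each other. The entries of $K^{(2)}$ are $C\Lambda/\sqrt m$-Lipschitz, so we may take $H=C/\rho$. The smallness condition of Lemma C.1 holds for $p\ge C(1+T_*)$. ∎

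*Proof of Theorem 4.2(b).* Let $F_{p-1}$ be the partial sum of (3.2) through degree $p-1$. For $n=1$ the truncation reads
$$
\tilde f=F_{p-1}(\tilde\zeta),\qquad\partial_t\tilde\zeta=y-\tilde f,\qquad\tilde\zeta(0)=0 . \tag{C.1}
$$
The true residual keeps its sign, so $|\int_0^T(y-f)|=\Sigma(T)$.

Suppose that $\limsup_p\mathrm{err}_p(T)<(\Sigma(T)-\mathcal R(x))/T$. Then there is a real $\zeta_1$ with $|\zeta_1|>\mathcal R(x)$ through which $\tilde\zeta$ passes before time $T$, for all large $p$. Since $\tilde f$ is bounded uniformly in $p$, the partial sums $F_{p-1}(\zeta_1)$ are bounded. This contradicts $|\zeta_1|>\mathcal R(x)$. Therefore
$$
\limsup_p\mathrm{err}_p(T)\ge\frac{\Sigma(T)-\mathcal R(x)}T .
$$

While $\Sigma(t)\le c\sqrt m$, we have $K_t^{(2)}\le C$, and so $|y-f(t)|\ge|y-f(0)|e^{-Ct}$. Since $f(0)=O_{\mathbb P}(1)$, with probability tending to one
$$
\Sigma(T)\ge c\min\{\sqrt m,\ |y|\min(T,1)\}.
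$$
Finally, $\mathcal R(x)=o_{\mathbb P}(|y|)$ by Theorem 4.1(b). ∎

*Proof of Theorem 4.3.* Here constants may depend on the network, the data and $T$. The loss does not increase, so $\Sigma=\Sigma(T)$ is finite.

For real parameters the $a$-block of $\nabla f_\alpha$ is bounded. Its $W^{[l]}$-block is bounded in terms of $a,W^{[l+1]},\dots,W^{[L]}$. By downward induction, all real controls with $|v|_t\le2\Sigma$ keep $\theta$ in a fixed real ball. The network is holomorphic on a complex neighborhood of this ball.

Gronwall's inequality now gives a finite $H$ in Lemma C.1. It also gives a complex neighborhood of $[0,1]$ on which $\zeta\mapsto\mathcal K[\zeta v]_t$ is holomorphic and bounded, uniformly in $v$ and $t$. Let $\Gamma$ be a simple contour around $[0,1]$ whose interior lies in this neighborhood.

Lindelöf's theorem [15, §4.11] states that $1+\sum_{k\ge1}k^{-\delta k}z^k\to(1-z)^{-1}$ as $\delta\downarrow0$, locally uniformly on $\mathbb C\setminus[1,\infty)$. Take $\delta=1/\sqrt{\ln p}$. Since $(p-1)^{-\delta}\to0$, the terms with $k\ge p-1$ are negligible. So $Q_p(z)=\sum_{k\le p-2}w_{p,k}z^k$ has the same limit.

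For $\zeta\in\Gamma$ we have $1/\zeta\notin[1,\infty)$. Hence, uniformly in $v$ and $t$,
$$
\mathcal K_p[v]_t=\frac1{2\pi i}\oint_\Gamma\mathcal K[\zeta v]_t\,Q_p(1/\zeta)\,\frac{d\zeta}\zeta\ \longrightarrow\ \frac1{2\pi i}\oint_\Gamma\frac{\mathcal K[\zeta v]_t}{\zeta-1}\,d\zeta=\mathcal K[v]_t .
$$
Apply Lemma C.1 with $\lambda=0$. ∎

## Appendix D. Proof of Theorem 4.4

### D.1 Reduction to one neuron

On $\mathbb R^2$, define
$$
\varphi=a\tanh z,\qquad U=a\operatorname{sech}^2z\,\partial_z+\tanh z\,\partial_a,\qquad U\varphi=\tanh^2z+a^2\operatorname{sech}^4z .
$$
Let $\Psi_\tau$ be the flow of $U$, which exists for all real $\tau$. Put $N=1+|a|\operatorname{sech}^2z$.

On the unit polydisc around a real point $(a,z)$, we have $|\operatorname{sech}z'|\le C\operatorname{sech}z$, and $U$ has size at most $CN$. The flow therefore stays in this polydisc for complex times up to $c/N$. Cauchy's estimate gives
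$$
|U^{j+1}\varphi|\le j!\,(CN)^{j+2},\qquad|U^j\operatorname{sech}^4z|\le C\,j!\,(CN)^j\operatorname{sech}^4z . \tag{D.1}
$$
In particular, the function
$$
\bar F_\mu(\zeta)=\sqrt{c_\sigma}\int\varphi\circ\Psi_{\sqrt{c_\sigma}\zeta}\,d\mu
$$
is smooth and increasing.

**Lemma D.1.** The limits of Section 4.3 exist, and
$$
\kappa_r(\mu)=\bar F_\mu^{(r-1)}(0)=c_\sigma^{r/2}\int U^{r-1}\varphi\,d\mu,\qquad\bar f_\mu(t)=\bar F_\mu(\zeta(t)),
$$
where $\dot\zeta=\gamma-\bar F_\mu(\zeta)$ and $\zeta(0)=0$. The functions $\bar K_t^{(r)}=\bar F_\mu^{(r-1)}(\zeta(t))$ solve (4.1).

*Proof.* Put $G_m(\zeta)=g(\Phi_\zeta\theta_0)/m$. Then $m^{r/2-1}K_0^{(r)}=G_m^{(r-1)}(0)$. Also $f/\sqrt m=G_m(\zeta_m)$, where $\dot\zeta_m=\gamma-G_m(\zeta_m)$. It suffices to show that $G_m\to\bar F_\mu$ locally uniformly, and that each derivative at $0$ converges.

For $L=1$ the neurons evolve independently under $\Phi$. Both claims follow from the law of large numbers and the monotonicity of $G_m$.

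Now let $L\ge\sqrt m$. Fix a bounded real interval of $\zeta$, on which constants may depend. Let $\bar\theta(\zeta)$ move $(a,W^{[1]})$ by the flow for $L=1$ and keep the other weights fixed. Let $G^1_m$ be the function $G_m$ of that shallow network.

Along both $\bar\theta$ and $\theta=\Phi_\zeta\theta_0$ we have $\|a\|\le C\sqrt m$ and $\|a\|_\infty\le C\Lambda$, with probability tending to one. The inner matrices move at speed $O(\sqrt m/L)$, so their operator norms remain below $4\sqrt m$.

At $\bar\theta(\zeta)$, consider
$$
M_1^l=\epsilon\sum_{j=2}^l\sigma(z^j),\qquad M_2^l=\frac\epsilon{\sqrt m}\sum_{j=2}^l(W^{[j]})^\top\big(\sigma'(z^j)\odot a\big).
$$
These are martingales in $l$, because their $j$-th increments are odd in $W^{[j]}$. Set
$$
D(\zeta)=\sqrt{m/L}+\max_l\big(\|M_1^l\|+\|M_2^l\|\big).
$$
By Doob's inequality, $\mathbb ED\le C\sqrt{m/L}$. Equation (A.1) and Gronwall give $\|b^l-a\|\le CD$ at $\bar\theta$. It follows that $\|V(\bar\theta)-\partial_\zeta\bar\theta\|\le CD$.

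In the recursion of Lemma A.2, split $b^l(\bar\theta)=a+(b^l-a)$ instead of clipping. This gives
$$
\|V(\theta)-V(\bar\theta)\|\le C\Lambda\|\theta-\bar\theta\|+CD .
$$
By Gronwall,
$$
\int\|V(\theta)-\partial_\zeta\bar\theta\|\,d\zeta\le Ce^{C\Lambda}\int D\,d\zeta=O_{\mathbb P}(m^{1/2-1/5}).
$$
We have $G_m'=\|V(\theta)\|^2/m$ and $(G_m^1)'=\|\partial_\zeta\bar\theta\|^2/m$, while $|G_m(0)-G_m^1(0)|\le CD(0)/\sqrt m$. Therefore $\sup|G_m-G_m^1|=O_{\mathbb P}(m^{-1/5})$.

By (A.3), the $j$-th derivatives of both functions are $O_j(\Lambda^j)$ on $|\zeta|\le c/\Lambda$. Approximate a fixed derivative at $0$ by finite differences whose step is a sufficiently small negative power of $m$. This shows that every fixed derivative of $G_m-G_m^1$ at $0$ tends to zero. ∎

### D.2 Positivity along orbits

Put $X=\sinh z$. Then $UX=a/\sqrt{1+X^2}$ and $Ua=X/\sqrt{1+X^2}$, so $a^2-X^2$ is conserved. For $A\ge2$, the orbit $\Psi_\tau(A,0)$ satisfies
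$$
\dot X=v(X):=\Big(1+\frac{A^2-1}{1+X^2}\Big)^{1/2},\qquad |X|\ge|\tau|,\qquad N\le2+\frac A{1+\tau^2}.
$$
On this orbit define
$$
q_A(\tau)=\operatorname{sech}^2z=\frac1{1+X^2},\qquad w_A(\tau)=q_A\,e^{-(X^2+z^2)/2}.
$$
These orbits fill the region $\{a>0,\ a^2-X^2\ge4\}$. At fixed $z$ we have $a\,da=A\,dA$, and along an orbit $dz=aq_A\,d\tau$. In this region, therefore,
$$
U\varphi=1+(A^2-1)q_A^2,\qquad d\mu_0=\frac1{2\pi}Ae^{-A^2/2}\,w_A(\tau)\,dA\,d\tau . \tag{D.2}
$$
We normalize Fourier transforms by $u(\tau)=\int e^{i\omega\tau}\hat u(\omega)\,d\omega$.

**Lemma D.2.** For $A\ge2$ and $\omega\in\mathbb R$, both $\widehat{q_A^2}(\omega)$ and $\widehat{w_A}(\omega)$ are at least $cA^{-1}e^{-2|\omega|/A}$.

*Proof.* The function $v$ is holomorphic on $\operatorname{Re}X>0$, with $\operatorname{Re}v>0$. If also $\operatorname{Im}X\ge0$, then $\operatorname{Im}v\le0$.

Start at $X(\tau)>0$ and flow in positive imaginary time, that is, along $iv$. Then $\operatorname{Im}X$ increases and $\operatorname{Re}X$ does not decrease. So $v$ stays bounded and the solution exists forever. Thus $X(\tau)$ extends holomorphically to $\operatorname{Re}\tau>0$ and maps the open first quadrant into itself. The same holds for $z=\operatorname{arsinh}X$.

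As functions of $\tau^2$, both $X^2$ and $z^2$ are therefore positive on $(0,\infty)$ and preserve the upper half-plane. Such functions are called complete Bernstein functions. We use two facts about such a function $B$ [20, Chapters 3, 6 and 7]: $e^{-B}$ is completely monotone, and $1/(1+B)$ is a Stieltjes function.

The first fact shows that $e^{-(X^2+z^2)/2}$ is a mixture of functions $e^{-t\tau^2}$, hence a characteristic function. Since $q_A(0)=1$ and $q_A(\infty)=0$, the second gives a probability measure $\pi_A$ on $(0,\infty)$ with
$$
q_A(\tau)=\int\frac{\pi_A(d\lambda)}{1+\lambda^2\tau^2},\qquad\widehat{q_A}(\omega)=\int\frac{e^{-|\omega|/\lambda}}{2\lambda}\,\pi_A(d\lambda).
$$

The equation for $X$ gives $X=A\tau-\frac16A(A^2-1)\tau^3+O(\tau^5)$, and so
$$
q_A=1-A^2\tau^2+\big(A^4+\tfrac13A^2(A^2-1)\big)\tau^4+O(\tau^6).
$$
Under $\pi_A$, the variable $\lambda^2$ thus has mean $A^2$ and variance at most $A^4/3$. By Chebyshev's inequality, $\pi_A([A/2,2A])\ge1/3$. Hence $\widehat{q_A}\ge e^{-2|\omega|/A}/(12A)$.

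Each of $q_A^2$ and $w_A$ is the product of $q_A$ and the characteristic function of a centered law with variance $2A^2$. Such a law gives mass at least $1/2$ to $[-2A,2A]$. Convolution with it preserves the lower bound up to a constant. ∎

### D.3 Proof of Theorem 4.4(a)

The reflection $a\mapsto-a$ reverses both $U$ and $\varphi$, so the odd kernels vanish. The upper bound follows from (D.1), the inequality $N\le1+|a|$, and Gaussian moments.

For the lower bound, let $r=2j+2$ with $j\ge1$. By Parseval's identity and Lemma D.2,
$$
(-1)^j(A^2-1)\int w_A\,\partial_\tau^{2j}(q_A^2)\,d\tau\ge c\int_0^\infty\omega^{2j}e^{-4\omega/A}\,d\omega\ge c\,(2j)!\,(A/4)^{2j}.
$$
Integrate this over $A\ge2$ using (D.2). The region obtained by $(a,z)\mapsto(-a,-z)$ contributes the same amount. On the remaining region $a^2-X^2<4$ we have $N\le4$, and we use (D.1). Altogether,
$$
(-1)^j\int U^{2j+1}\varphi\,d\mu_0\ge c\,8^{-j}(2j)!\,j!-C^{j+1}(2j)! .
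$$
This gives the lower bound for large $j$.

Suppose that a subsequence of truncations converged uniformly to $\bar f_{\mu_0}$ on $[0,T]$. As in (C.1), the corresponding Taylor polynomials of $\bar F_{\mu_0}$ would be uniformly bounded on an interval $[0,\zeta_1]$ with $\zeta_1>0$. By Chebyshev's extremal theorem, their leading coefficients in degree $D$ would be $O((4/\zeta_1)^D)$. We have just shown that these coefficients have modulus at least $c^D\sqrt{D!}$, a contradiction. ∎

### D.4 Proof of Theorem 4.4(b)

Let $k=U\varphi-1$. For a real polynomial $P(w)=\sum_jp_jw^j$, define
$$
\|P\|_*=\sup_{\omega\in\mathbb R}|P(i\omega)|\,e^{-|\omega|^{3/4}}.
$$
In each half-plane $\pm\operatorname{Re}w>0$, the function $\ln|P|$ is bounded by the Poisson integral of its boundary values. This and Cauchy's estimate on $|w|=j^{4/3}$ give
$$
|P(w)|\le\|P\|_*\,e^{C|w|^{3/4}},\qquad|p_j|\le\|P\|_*\,C^j(j!)^{-4/3}. \tag{D.3}
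$$

**Lemma D.3.** Every real polynomial satisfies $\|P\|_*\le C\|P(U)k\|_{L^1(\mu_0)}$.

*Proof.* For $A\ge2$, Lemma D.2 gives
$$
|P(i\omega)|\le CAe^{2|\omega|/A}\int|P(\partial_\tau)q_A^2|\,d\tau .
$$

On $|\tau|>A$ we have $N\le3$ and $q_A^2\le\tau^{-4}$. By (D.1) and (D.3), this part of the integral is at most $CA^{-3}\|P\|_*$.

On $|\tau|\le A$ we have $a\le2A$, because $|Ua|\le1$. Hence $z^2\le X^2\le3A^2$, and the density in (D.2) is at least $e^{-CA^2}$.

Recall that $P(U)k=(A^2-1)P(\partial_\tau)q_A^2$. Averaging over $A\in[A_0,A_0+1]$, for any $A_0\ge2$, gives
$$
|P(i\omega)|\le Ce^{2|\omega|/A_0}\Big(e^{CA_0^2}\|P(U)k\|_{L^1(\mu_0)}+A_0^{-2}\|P\|_*\Big).
$$
Take $A_0=A_*+4|\omega|^{1/4}$ with $A_*\ge2$. Then $2|\omega|/A_0\le\frac12|\omega|^{3/4}$ and $CA_0^2\le\frac12|\omega|^{3/4}+C(A_*)$. Therefore
$$
\|P\|_*\le C'(A_*)\|P(U)k\|_{L^1(\mu_0)}+CA_*^{-2}\|P\|_* .
$$
Choose $A_*$ so that $CA_*^{-2}\le1/2$. ∎

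Let $\mathcal M$ be the closed span in $L^1(\mu_0)$ of $1$ and the functions $U^j\varphi$, $j\ge0$.

**Lemma D.4.** For real $\zeta\ne0$, the function $k\circ\Psi_\zeta$ does not belong to $\mathcal M$.

*Proof.* The sum of a closed subspace and a finite-dimensional one is closed. So if $k\circ\Psi_\zeta\in\mathcal M$, there are polynomials $P_\nu$ and constants $c_1,c_2$ with
$$
P_\nu(U)k\to k\circ\Psi_\zeta-c_1-c_2\varphi\qquad\text{in }L^1(\mu_0).
$$
By Lemma D.3, the norms $\|P_\nu\|_*$ are bounded. By (D.3), a subsequence converges locally uniformly to an entire function $P$ with $|P(w)|\le Ce^{C|w|^{3/4}}$.

On each orbit with $A\ge2$, (D.1) and (D.3) allow dominated convergence. Thus $P_\nu(\partial_\tau)q_A^2\to P(\partial_\tau)q_A^2$, both pointwise and in $L^1(d\tau)$. For almost every such $A$, it follows that
$$
P(\partial_\tau)q_A^2=q_A^2(\cdot+\zeta)-\frac{c_1+c_2\varphi}{A^2-1}.
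$$
Since $|\varphi|\to\infty$ along the orbit, integrability forces $c_1=c_2=0$.

Take Fourier transforms and use $\widehat{q_A^2}>0$. We obtain $P(i\omega)=e^{i\omega\zeta}$, and hence $P(w)=e^{\zeta w}$. This contradicts the growth bound on $P$. ∎

We now finish the proof. The annihilator $\mathcal M^\perp\subset L^\infty(\mu_0)$ is a Banach space. By Lemma D.4 and the Hahn–Banach theorem, for each rational $\zeta\ne0$ the continuous functional
$$
h\mapsto\int h\,(k\circ\Psi_\zeta)\,d\mu_0
$$
is nonzero on $\mathcal M^\perp$. By Baire's theorem, some $h\in\mathcal M^\perp$ lies in none of the kernels of these functionals. Rescale it so that $|h|\le1$.

Since $h$ annihilates $1$ and every $U^j\varphi$, each $\mu_s=(1+sh)\mu_0$ is a probability measure with $\kappa_r(\mu_s)=\kappa_r(\mu_0)$ for all $r$. For $s\ne s'$,
$$
\bar F_{\mu_s}'(\zeta)-\bar F_{\mu_{s'}}'(\zeta)=(s-s')\,c_\sigma\int h\,(k\circ\Psi_{\sqrt{c_\sigma}\zeta})\,d\mu_0,
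$$
which is nonzero on a dense set of $\zeta$.

Suppose that $\bar f_{\mu_s}=\bar f_{\mu_{s'}}$ on $[0,T]$. Then the two clocks $\zeta(t)=\int_0^t(\gamma-\bar f)$ coincide. They are not constant, because $\dot\zeta(0)=\gamma$. So $\bar F_{\mu_s}=\bar F_{\mu_{s'}}$ on an interval, which contradicts the last display. ∎
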